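# The Inputs on which Augmenting-Path Mechanisms for the Maximum Vertex-Weighted Bipartite $b$-matching are Truthful

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask on which inputs of the Maximum Vertex-weighted $b$-Matching (MVbM) problem an agent can gain by hiding edges. Auricchio, Ma, and Zhang studied two optimal mechanisms, $\mathbb M_{BFS}$ and $\mathbb M_{DFS}$, which find augmenting paths by breadth-first and depth-first search. They gave sufficient conditions for truthfulness and found $\mathbb M_{BFS}$ less manipulable in simulations. We answer the question for inputs whose tasks have distinct values. First, we characterize the inputs on which $\mathbb M_{DFS}$ is truthful by a condition that can be tested in linear time once the tasks are sorted. On these inputs, every search rule that respects the agents' priority and ignores unused edges is truthful too, so $\mathbb M_{DFS}$ is the most manipulable mechanism of this class. In contrast, deciding whether $\mathbb M_{BFS}$ is truthful on an input is coNP-complete, even with unit capacities. Finally, we consider random graphs with edge probability $p$, $n$ agents of fixed capacity $b$, and $\alpha bn$ tasks, where $0<\alpha<1$. With high probability, both mechanisms are manipulable once $p$ grows past the order $n^{-1-1/(b+2)}$. While $\mathbb M_{DFS}$ remains so, $\mathbb M_{BFS}$ becomes truthful again at the sharp threshold $p=\ln n/((1-\alpha)n)$.

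**Keywords:** Mechanism Design, Matching Problem, Manipulation, Computational Complexity, Random Graphs

## 1 Introduction

A university preparing a research assessment has to attribute each submitted publication to one of its authors, and each author can be credited only a limited number of times. The university wants the most valuable submission, so it solves an MVbM problem with an augmenting-path algorithm. An author may then leave a weak publication off their list, hoping that the algorithm will move a strong one to them.

No deterministic optimal mechanism prevents this on every input [1]. A university, however, faces particular inputs. It would like to know whether those are safe, and whether the answer depends on an implementation detail such as the graph search it uses.

**Game-theoretic aspects of edge hiding.** Assignment problems in which the edges are private were studied by Dughmi and Ghosh [2]. The model with common task values is due to Auricchio and Zhang [3] and was developed by Auricchio, Ma, and Zhang [1], whose arXiv numbering we follow. They showed that $\mathbb M_{BFS}$ and $\mathbb M_{DFS}$ are optimal but not truthful, and that the greedy mechanism $\mathbb M_{AP}$ is a truthful 2-approximation. They also gave three sufficient conditions under which $\mathbb M_{BFS}$ resists manipulation, one of which applies to $\mathbb M_{DFS}$ [1, Theorems 11–13]. Their experiments test restricted families of reports. To our knowledge, no characterization, complexity result, or threshold was known for these mechanisms.

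We borrow three viewpoints from other settings. Comparing mechanisms by inclusion of their sets of manipulable inputs is due to Pathak and Sönmez [4]. Hardness as an obstacle to manipulation goes back to Bartholdi, Tovey, and Trick [5], and is known for sequential allocation [6]. Incentives in large random markets have been studied for stable matchings [7, 8].

### Our Contributions

Throughout the paper, the agents are the strategic side and **the values of the tasks are distinct**. We call a search rule *admissible* if it respects the priority of unsaturated agents and ignores edges that it does not use (Section 2). Both BFS and DFS are admissible. Table 1 summarizes our results.

**Long augmenting paths.** If an admissible mechanism uses even one augmenting path with more than one edge, then some agent can manipulate it (Theorem 1). This is a partial converse of [1, Lemma 1].

**The truthful inputs of $\mathbb M_{DFS}$.** We define *settled* inputs by a reachability condition on the greedy matching. An input is settled if and only if $\mathbb M_{DFS}$ is truthful on it, and if and only if all admissible mechanisms are (Theorem 2). Hence $\mathbb M_{DFS}$ is manipulable whenever $\mathbb M_{BFS}$ is, which gives an input-by-input form of the comparison observed in [1].

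**The complexity of manipulating $\mathbb M_{BFS}$.** Unless P = NP, there is no efficient test for $\mathbb M_{BFS}$. Even with unit capacities, it is NP-hard to distinguish inputs on which no agent gains from inputs on which one gains an arbitrarily large factor (Theorem 3).

**Random inputs.** For a fixed common capacity and linearly many tasks, we locate the thresholds for manipulability in the random graph model used in the experiments of [1] (Theorem 4). Up to lower-order terms, no admissible mechanism has a better threshold than $\mathbb M_{BFS}$.

| | Truthful inputs | Recognizing them | Manipulable on random inputs |
|---|---|---|---|
| $\mathbb M_{DFS}$ | the settled inputs | linear time, after sorting | $p\gg n^{-1-1/(b+2)}$ |
| $\mathbb M_{BFS}$ | a strictly larger set | coNP-complete | $n^{-1-1/(b+2)}\ll p\le\frac{(1-\varepsilon)\ln n}{(1-\alpha)n}$ |

*Table 1. The two mechanisms when values are distinct. The last column holds with high probability for $n$ agents of fixed capacity $b$ and $\alpha bn$ tasks, with $\alpha,\varepsilon\in(0,1)$ fixed.*

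## 2 Preliminaries

In this section, we fix the notation and define the class of mechanisms we study.

**The MVbM Problem.** An input is a bipartite graph $(A\cup T,E)$ with agents $a_1,\dots,a_n$ of capacities $b_i\ge1$ and tasks $t_1,\dots,t_m$ of values $q_1>\dots>q_m>0$. Agent $a_k$ *precedes* $a_i$ if $k<i$. We write $T_i$ for the set of tasks adjacent to $a_i$, and $q(X)$ for the total value of a set $X$ of tasks.

A $b$-matching $\mu$ gives each $a_i$ a set $\mu(a_i)\subseteq T_i$ of at most $b_i$ tasks, and these sets are disjoint. The *load* of $a_i$ is $|\mu(a_i)|$, and $a_i$ is *saturated* if its load is $b_i$. Its utility is $w_i(\mu)=q(\mu(a_i))$. An MVbM maximizes the sum of the utilities.

An agent may report any non-empty subset of $T_i$. A mechanism is *truthful on an input* if no agent can increase its utility in this way while the others report all their edges. Otherwise, it is *manipulable* on that input.

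**The Algorithm Outline.** Start from $\mu_0=\emptyset$. At step $j$, an *augmenting path* is a sequence of distinct vertices $\tau_1,c_1,\dots,\tau_k,c_k$ such that:

- $\tau_1=t_j$, and each task $\tau_r$ is adjacent to the agent $c_r$;
- for $r<k$, agent $c_r$ is saturated and holds $\tau_{r+1}$;
- agent $c_k$ is unsaturated.

The *cost* of the path is $k-1$, the number of its saturated agents. A path of cost $0$ is *direct*.

If augmenting paths exist, a search rule selects one, and $\mu_j$ is obtained by giving each $\tau_r$ to $c_r$. Otherwise, $\mu_j=\mu_{j-1}$. Loads never decrease, and $\mu_m$ is an MVbM whichever paths are selected [9]. "Saturated at step $j$" always refers to $\mu_{j-1}$.

**The Mechanisms.** A deterministic search rule, and the mechanism it induces, is *admissible* if it has two properties.

- **(R1)** If the selected path moves a task $\tau$ to an agent $c$, then no unsaturated neighbour of $\tau$ precedes $c$.
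- **(R2)** Deleting edges that lie neither in the current matching nor on the selected path does not change the selection.

We let both searches scan agents and tasks by increasing index. Then $\mathbb M_{DFS}$ selects the lexicographically first augmenting path, and $\mathbb M_{BFS}$ selects the lexicographically first one of minimum cost. Each takes the first path in a fixed order, so (R2) holds. If (R1) failed, stopping at the earlier unsaturated neighbour would give an earlier path. Thus both are admissible.

The greedy mechanism $\mathbb M_{AP}$ gives each task in turn to its first unsaturated neighbour, if there is one. We call its execution the *greedy run* and its output $g$. This mechanism is truthful [1, Theorem 2]. Its output is also obtained by letting $a_1,\dots,a_n$ in turn take their $b_i$ best remaining adjacent tasks, or all of them if there are fewer [1, Theorem 7].

By (R1), a run of an admissible mechanism that selects only direct paths coincides with the greedy run.

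## 3 The Input Space on which $\mathbb M_{DFS}$ is Truthful

In this section, we first show that long augmenting paths always allow a manipulation. We then characterize the inputs on which $\mathbb M_{DFS}$ is truthful.

### 3.1 Long Augmenting Paths

Consider the truthful run of an admissible mechanism. Let $F_i$ be the set of tasks that $a_i$ holds when it first becomes saturated, or at the end if it never does. The next lemma extends [1, Lemma 2].

**Lemma 1.** *If $F_i\neq\emptyset$ and $a_i$ reports $F_i$, then it receives $F_i$. If $F_i=\emptyset$, then $a_i$ receives nothing under any report.*

*Proof of Lemma 1.* Until it is saturated, $a_i$ can only be the last vertex of a selected path. Up to that point, the only edges of $a_i$ that are used lead to $F_i$. By (R2) and induction on the steps, deleting other edges of $a_i$ does not change this part of the run. This proves both claims if $a_i$ is never saturated. Otherwise, $a_i$ reports $F_i$ and comes to hold all its reported tasks, so no later path can enter it. ∎

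**Theorem 1.** *If an admissible mechanism selects a path that is not direct, then it is manipulable on that input.*

*Proof of Theorem 1.* Each selected path $P$ adds its first task to the set of matched tasks. It also adds its last task to the set $F_i$ of its last agent, and all elements of the sets $F_i$ arise in this way. Hence
$$\sum_{i=1}^n\big(q(F_i)-w_i(\mu_m)\big)=\sum_{P}\big(q(\text{last task of }P)-q(\text{first task of }P)\big).$$
A direct path contributes zero. On any other path, the last task was processed before the first one, so the contribution is positive. Therefore $q(F_i)>w_i(\mu_m)$ for some $i$, and Lemma 1 applies. ∎

As the next example shows, the converse is false and distinct values are needed.

**Example 1.** Take the complete graph on two tasks and two agents of capacity $1$. The truthful run of $\mathbb M_{BFS}$ uses only direct paths. However, if $a_2$ hides $t_2$, the path $t_2,a_1,t_1,a_2$ gives it $t_1$.

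If instead the two values were equal, both agents would already have their highest possible utility. Nobody could then manipulate $\mathbb M_{DFS}$, although it selects the path $t_2,a_1,t_1,a_2$.

### 3.2 The Characterization

The following notions refer to the greedy run on the truthful input.

- An agent $c$ is *skipped by* an adjacent task if that task stays unassigned or goes to an agent that $c$ precedes.
- A task is *contested* if it has at least two unsaturated neighbours at its step.
- The digraph $\Gamma$ on $A$ has an arc $c\to c'$ whenever $c'\ne c$ is adjacent to a task of $g(c)$.

Let $D$ be the set of agents reachable in $\Gamma$ from a skipped agent, including the skipped agents themselves. We say that the input is **settled** if $g$ gives no contested task to an agent of $D$.

**Theorem 2.** *For every input with distinct values, the following are equivalent:*

1. *the input is settled;*
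2. *every admissible mechanism is truthful on it;*
3. *$\mathbb M_{DFS}$ is truthful on it.*

*Once the tasks are sorted, these conditions can be tested in time $O(n+m+|E|)$.*

*Proof of Theorem 2.* The test consists of one greedy run and one graph search, and (2) implies (3). We prove the other two implications.

**(1) implies (2).** Fix an admissible mechanism, an agent $a_i$, and a report of $a_i$, possibly the truthful one. Let $Q$ be the set of agents that precede $a_i$ and are not in $D$. Let $X=\bigcup_{c\in Q}g(c)$. For $\tau\in X$, let $o(\tau)\in Q$ be the agent to which $g$ gives $\tau$.

Suppose that $\tau$ is adjacent to $c\in Q$. Since $c$ is not skipped, $g$ gives $\tau$ to $c$ or to an agent that precedes $c$. That agent is not in $D$, since otherwise $c$ would be. Therefore:

$(*)$ every task $\tau$ adjacent to $c\in Q$ lies in $X$, and $o(\tau)$ equals or precedes $c$.

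We show by induction on the steps that every $c\in Q$ holds only tasks of $g(c)$, and that $a_i$ holds no task of $X$.

Consider a selected path and a task $\tau_r\in X$ on it such that $c_1,\dots,c_{r-1}\notin Q$. Then $o(\tau_r)$ does not hold $\tau_r$, so it is unsaturated by the induction hypothesis. By (R1), $c_r$ equals or precedes $o(\tau_r)$. In particular, $c_r\neq a_i$. Moreover, if $c_r\in Q$, then $(*)$ gives $c_r=o(\tau_r)$, and the path ends there.

By $(*)$, a path can enter $Q$ only from a task of $X$. Hence an agent of $Q$ can only be the last vertex of the path, and the previous paragraph covers every task of $X$ on it. This completes the induction.

Thus $a_i$ receives at most $b_i$ tasks of $T_i\setminus X$. Now let $\tau\in T_i\setminus g(a_i)$ be a task at whose step $a_i$ is unsaturated in the greedy run. Then $\tau$ is contested and goes to an agent that precedes $a_i$. The input is settled, so that agent is in $Q$ and $\tau\in X$. It follows that $g(a_i)$ consists of the $b_i$ best tasks of $T_i\setminus X$, or of all of them.

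Hence no report gives $a_i$ more than $w_i(g)$. In particular, the truthful run gives every agent at most its greedy utility. That run is optimal, so it gives every agent exactly its greedy utility. Thus no agent can gain.

**(3) implies (1).** Suppose that $\mathbb M_{DFS}$ is truthful on the input. By Theorem 1, its truthful run $\mu_0,\dots,\mu_m$ is the greedy run. We begin with two facts.

*(a) If $c$ is skipped by $t_j$, then every agent reachable from $c$ in $\Gamma$ is saturated at step $j$.*

Agent $c$ is itself saturated at step $j$. If the claim fails, take a shortest path in $\Gamma$ from $c$ to an agent that is unsaturated at step $j$. The earlier agents on it already hold all their greedy tasks, so we obtain an augmenting path that begins with $t_j,c$. Then DFS would neither leave $t_j$ unassigned nor give it to an agent that $c$ precedes, which is a contradiction.

*(b) The digraph $\Gamma$ is acyclic.*

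A cycle contains an arc $c'\to c$ in which $c$ precedes $c'$. Then $c$ is skipped by some $t_j\in g(c')$. Since $c'$ is reachable from $c$, fact (a) says that $c'$ is saturated at step $j$. This contradicts $t_j\in g(c')$.

Call an agent a *rival* if it is unsaturated at the step of an adjacent task that $g$ gives to another agent belonging to $D$. Toward a contradiction, assume that the input is not settled, so that a rival exists. Every rival is in $D$ and, by (a), eventually becomes saturated.

Let $a_i$ be the rival that becomes saturated last, and let $t_\sigma$ be the task that saturates it. Let $t\in g(a_k)$, with $a_k\in D$, be a task that makes $a_i$ a rival. Then $t$ is processed before $t_\sigma$, so it is more valuable. Let $a_i$ report
$$S=\big(g(a_i)\setminus\{t_\sigma\}\big)\cup\{t\}.$$
Since $|S|=b_i$, it suffices to show that $a_i$ becomes saturated, for it then receives $S$ and gains.

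By (R2), the first $\sigma-1$ steps are unchanged. Consider an augmenting path at step $\sigma$. Since $t_\sigma\in g(a_i)$ and no arc leaves $D$, all its tasks are given by $g$ to agents of $D$. Its last agent is therefore a rival that is unsaturated at step $\sigma$, and $a_i$ is the only such rival. So if a path exists, $a_i$ becomes saturated.

Otherwise, the matching after step $\sigma$ is $\mu_\sigma\setminus\{(a_i,t_\sigma)\}$. Suppose that, at a later step $j$, the current matching is $\mu_{j-1}\setminus\{(a_i,t_\sigma)\}$. Every augmenting path that does not end at $a_i$ avoids $a_i$, so it is also available in the truthful run. The path selected by the truthful run, if there is one, is still available. Hence DFS either selects a path ending at $a_i$, or acts as in the truthful run. In the second case the two matchings still differ only by $(a_i,t_\sigma)$.

Finally, choose an agent $c$, skipped by some $t_j$, from which $a_k$ is reachable. Since $a_k\to a_i$, fact (a) gives $j>\sigma$. By (b), a path from $c$ to $a_k$ in $\Gamma$ avoids $a_i$.

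If $a_i$ is still unsaturated at step $j$, then by (a) this gives an augmenting path $t_j,c,\dots,a_k,t,a_i$. It comes before the path of the truthful run, if that run selects one. So DFS does not act as in the truthful run, and its path ends at $a_i$. Hence $a_i$ gains, which is the desired contradiction. ∎

In particular, $\mathbb M_{DFS}$ is manipulable on every input on which some admissible mechanism is. The inclusion is strict for $\mathbb M_{BFS}$, as shown by the complete graph on two tasks and three unit-capacity agents [1, Example 3].

The first implication holds whatever capacity $a_i$ declares below $b_i$. Hence Theorem 2 remains true when agents may also understate their capacities.

## 4 The Complexity of Manipulating $\mathbb M_{BFS}$

We now show that replacing DFS with BFS makes the same question intractable. The main difficulty is that the construction must give a manipulation to one designated agent without giving one to any other. By Theorem 1, the truthful run must therefore use only direct paths.

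**Theorem 3.** *Deciding whether $\mathbb M_{BFS}$ is truthful on an input is coNP-complete, even if all values are distinct and all capacities equal $1$. Under the same restrictions, for every integer $R\geq1$, it is NP-hard to distinguish inputs on which no agent can gain from inputs on which some agent can multiply its positive utility by more than $R$.*

*Proof of Theorem 3.* A profitable report certifies manipulability, so the problem is in coNP.

We reduce from 3-dimensional matching, which is NP-complete [10]. We are given disjoint sets $Y,Z$ of size $h$ and a set of triples in $\{1,\dots,h\}\times Y\times Z$. We must choose one triple for each first coordinate so that no element of $Y\cup Z$ is used twice. We may assume that every first coordinate occurs.

In the input we build, the designated agent $a$ starts a chain reaction by hiding its task. The reaction repeatedly passes through $a$, and the report of $a$ steers it.

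**The construction.** A *wire of length $\lambda$* from a task $\tau$ to an agent $v$ is a path $\tau,c_1,r_1,\dots,c_\lambda,r_\lambda,v$. Its *inner* agents $c_k$ and *inner* tasks $r_k$ are new and have no other edges. A *wire to a sink* ends at a new agent, called a *sink*, that has no other edges. The graph has four parts.

*Stations.* There are agents $H_1,\dots,H_{h+2}$, called *hubs*. For each triple $e$, there are two agents $C_e,C'_e$, called *checkers*. Hubs and checkers are the *stations*, and each station $v$ is adjacent to its *own task* $t_v$.

We order the stations so that the hubs appear by index. For $e=(x,y,z)$, the checkers $C_e,C'_e$ appear consecutively, in this order, between $H_{x+1}$ and $H_{x+2}$. We say that $C_e$ *checks* $y$ and has *successor* $C'_e$, while $C'_e$ checks $z$ and has successor $H_{x+2}$.

Let $K$ be the number of stations and $\pi(v)$ the position of $v$. Set
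$$L=3K+1,\qquad \lambda_x=L+3x.$$
The task $t_{H_x}$ has a wire of length $\lambda_x$ to a sink. The own task of each checker has a wire of length $L+K+2$ to a sink.

*Cells.* Each $u\in Y\cup Z$ has a task $t_u$ and an agent $k_u$, the *keeper* of $t_u$. The keeper is adjacent to $t_u$ and to the own tasks of all checkers of $u$. For each station $v$ that is the successor of a checker of $u$, there is one wire of length $L+\pi(v)$ from $t_u$ to $v$.

*Decoys.* Agent $a$ is adjacent to the following tasks, called *decoys*. Each decoy of level $x\le h+1$ has a wire of length $\lambda_x$.

| Level | Decoys | End of the wire |
|---|---|---|
| $0$ | $d_0$ | $H_2$ |
| $x\in\{1,\dots,h\}$ | $d_e$ for each triple $e=(x,y,z)$ | $C_e$ |
| $h+1$ | $d_{h+1}$ | a sink |
| $h+2$ | the *prize* $d^*$ | no wire |

Each decoy of level $x\ge1$ has its own keeper, an agent adjacent only to that decoy and to $t_{H_x}$.

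*The start.* Agent $a$ is also adjacent to a task $t^\circ$, which has a wire of length $2L$ to $H_1$. Finally, there is a *chain* $d_0,f_0,p_1,f_1,\dots,p_{2L},f_{2L}$, a path with new agents $f_r$ and new tasks $p_r$.

The agents are ordered as follows: inner agents and keepers, then $a$, then $f_0,\dots,f_{2L}$, then stations and sinks. The tasks are ordered as follows:

1. the prize;
2. the inner tasks, each wire in the order $r_\lambda,\dots,r_1$;
3. $t^\circ,d_0,p_1,\dots,p_{2L}$;
4. the remaining decoys and the tasks $t_u$;
5. the own tasks, in the order of the stations.

The prize has value $Rm$, and the other tasks have values $m-1,\dots,1$. The construction has polynomial size.

**The truthful run.** All selected paths are direct. Each inner agent $c_k$ takes $r_k$, and each keeper takes the task it keeps. Agent $a$ takes $t^\circ$, agent $f_0$ takes $d_0$, and $f_r$ takes $p_r$. Each station takes its own task.

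Inner agents, keepers, and chain agents all receive their best adjacent task, so they cannot gain. Sinks receive nothing, so they cannot gain by Lemma 1. It remains to consider a deviation by $a$ or by one station.

**Active stations.** In such a run, call a station *active* if, at the step of its own task, it is already saturated or has hidden that task. A station that is not active takes its own task directly.

Before the own tasks are processed, only one path that is not direct can be selected. It occurs when $a$ hides $t^\circ$, follows the wire of $t^\circ$, and makes $H_1$ active.

The path selected for an active station saturates one agent. So the active stations form a sequence, which stops as soon as a path ends at an agent other than a later station. In particular, when the task of an active station is processed, all later stations and all sinks are unsaturated.

Call a path *cheap* if its cost is below $2L$. The task of an active station always has a cheap path, namely its wire to a sink. So BFS selects a cheap path.

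A path that meets the inside of a wire traverses the whole wire. Hence a cheap path contains at most one wire, and never the wire of $t^\circ$. If $f_{2L}$ is unsaturated, a path to it must traverse the whole chain, so it is not cheap. An unsaturated station or sink can be entered only through a wire. A path that passes through a saturated station also uses a wire ending at that station.

Consequently, *if $a$ is saturated, a cheap path from the task of an active station ends with a wire, contains no other wire, and passes through no station.* This gives two claims.

**Claim 1.** *Let $v$ be an active checker of $u$. Suppose that $a$ is saturated and that no wire from $t_u$ leads to an unsaturated station earlier than $v$. If $k_u$ still holds $t_u$, then the selected path gives $t_v$ to $k_u$ and ends at the successor of $v$. Otherwise, it ends at a sink.*

Suppose that $k_u$ holds $t_u$. The cheap paths are the wire of $t_v$, of cost $L+K+2$, and paths through $k_u$ and $t_u$ to an unsaturated station $v'$, of cost $1+L+\pi(v')$. The earliest such $v'$ is the successor of $v$, and this path has the least cost.

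Otherwise, $k_u$ holds the own task of an earlier checker. The only wire of that task leads to a sink, so all cheap paths end at sinks.

**Claim 2.** *Let $H_x$ be active. Suppose that $a$ holds a decoy $d$ of level $x-1$ and reports a decoy of level $x$. Then the selected path gives $a$ a reported decoy of level $x$ and continues along the wire of $d$. If instead $a$ holds $t^\circ$, or $a$ is saturated and reports no decoy of level $x$, then the path ends at a sink and avoids $a$.*

The decoys of level $x$ are still with their keepers, since these keepers can be entered only from $t_{H_x}$. A cheap path that avoids $a$ has one of two forms. It is the wire of $t_{H_x}$, of cost $\lambda_x$, or it passes through a keeper and follows the wire of its decoy, at cost $\lambda_x+1$.

A cheap path through $a$ enters it through a keeper and a reported decoy of level $x$. It then continues with the task held by $a$, which cannot be $t^\circ$. If this task is $d$, following its wire gives cost $\lambda_{x-1}+2=\lambda_x-1$. That wire ends at a later station or a sink, so this path is augmenting.

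For $x=1$, the only other continuation is the chain. For $x\ge2$, any other cheap continuation passes through the former keeper of $d$, which now holds $t_{H_{x-1}}$. It must end with a wire of length $\lambda_{x-1}$, so its cost is at least $\lambda_x$. Comparing these costs proves the claim.

**No station can gain.** If a station reports its own task, the run is unchanged by (R2). If it hides that task, it is the first active station, and $a$ holds $t^\circ$.

If the station is a hub, Claim 2 sends the path to a sink. If it is a checker, Claim 1 sends the sequence through the remaining checker of its triple, if any, and on to a hub. From there, Claim 2 sends it to a sink.

The hypothesis of Claim 1 holds here, since the deviator is the only earlier unsaturated station. Indeed, no cell has a wire to $C_e$, and if the deviator is $C'_e$, the only cell visited lies in $Z$ and has wires only to hubs. In every case the deviator receives nothing.

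**The reports of $a$.** Agent $a$ gains exactly when it obtains the prize. This requires $H_{h+2}$ to be active.

If $a$ reports $t^\circ$, the run is unchanged. If it hides both $t^\circ$ and $d_0$, then $H_1$ is active. The path of $H_1$ ends at $a$ if $a$ reports a decoy of level $1$, and at a sink otherwise. No further station is active.

Suppose then that $a$ hides $t^\circ$ and reports $d_0$. It takes $d_0$, each $f_{r-1}$ takes $p_r$, and $H_1$ is active. All stations report truthfully, so every station whose own task has been processed is saturated. Both claims therefore apply.

At each active hub $H_x$, either the sequence stops at a sink, or $a$ exchanges its decoy for a reported decoy of level $x$. Releasing $d_0$ activates $H_2$. Releasing $d_e$, with $e=(x,y,z)$, activates $C_e$. By Claim 1, the sequence then reaches $H_{x+2}$ if and only if neither $y$ nor $z$ has been checked before.

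Thus, if $H_{h+2}$ is active, the decoys that $a$ held at levels $1,\dots,h$ form a 3-dimensional matching.

Conversely, given a 3-dimensional matching, let $a$ report its $h$ decoys together with $d_0$, $d_{h+1}$, and $d^*$. Then all hubs become active, and $a$ obtains the prize at $H_{h+2}$. Its utility rises from less than $m$ to $Rm$. ∎

In these inputs, every profitable report hides $t^\circ$ and keeps less valuable tasks. Tests that only hide an agent's least valuable tasks, as most of the experiments in [1] do, can therefore miss arbitrarily large gains.

## 5 Randomly Generated Inputs

In this section, every agent has the same fixed capacity $b$, and there are $m=\Theta(n)$ tasks with arbitrary fixed distinct values. Each edge is present independently with probability $p=p(n)$. We set
$$s=n-\frac mb,\qquad p_0=n^{-1-1/(b+2)}.$$
The quantity $s$ is the number of spare agents and may be negative. We write *whp* for "with probability tending to $1$".

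We first need a sufficient condition for $\mathbb M_{BFS}$. It is a variant of [1, Theorem 12] that allows any number of hidden edges. Its proof uses the familiar monotonicity of greedy matching under the removal of a vertex.

**Lemma 2.** *If all capacities equal $b$ and every task has at least $b+1$ unsaturated neighbours at its step of the greedy run, then $\mathbb M_{BFS}$ is truthful on the input.*

*Proof of Lemma 2.* Fix $a_i$, and let $\rho$ be the greedy run with $a_i$ removed. We claim that, in the greedy run under any report of $a_i$, every other agent always has load at most its load in $\rho$.

Indeed, suppose that this holds before step $j$ and that $t_j$ goes to an agent $c\ne a_i$ whose two loads are equal. In $\rho$, agent $c$ is unsaturated and all neighbours of $t_j$ that precede it are saturated. So $c$ receives $t_j$ in $\rho$ as well, and the claim follows by induction.

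Before step $j$, the truthful greedy run has assigned all $j-1$ tasks. Let $k\le b$ of them be held by $a_i$. Then at most $k$ other agents have a strictly larger load in $\rho$.

In the truthful run, $t_j$ has at least $k+1$ unsaturated neighbours other than $a_i$: there are at least $b+1$ if $k=b$, and at least $b$ otherwise. One of them is therefore unsaturated in $\rho$, and hence under every report of $a_i$.

So a direct path always exists, and $\mathbb M_{BFS}$ agrees with $\mathbb M_{AP}$ on all reports of $a_i$. Since $\mathbb M_{AP}$ is truthful, $a_i$ cannot gain. ∎

**Theorem 4.** *In the model above, fix $\varepsilon\in(0,1)$. Each of the following holds whp.*

1. *If $p/p_0\to0$, every admissible mechanism is truthful.*
2. *If $p/p_0\to\infty$, then $\mathbb M_{DFS}$ is manipulable.*
3. *If $p/p_0\to\infty$, $p\to0$, and $sp\le(1-\varepsilon)\ln(1/p)$, every admissible mechanism is manipulable.*
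4. *If $p\to0$ and $sp\ge(1+\varepsilon)\ln(1/p)$, then $\mathbb M_{BFS}$ is truthful. The same holds if $p$ is bounded away from $0$ and $s\to\infty$.*
5. *If $p$ is bounded away from $0$ and $s\le0$, then under every deterministic optimal mechanism, all but $O(\ln n)$ agents can manipulate.*

*Proof of Theorem 4.* For $0<\delta<1$, Markov's inequality applied to $\delta^{\mathrm{Bin}(u,p)}$ gives
$$\Pr[\mathrm{Bin}(u,p)\le b]\le\delta^{-b}e^{-(1-\delta)up}.\tag{1}$$

**Part 1.** If the input is not settled, some component contains a skipped agent and a contested task. A skipped agent has at least $b+1$ neighbours, and a contested task has at least two. So the component contains a tree on $b+3$ vertices. The expected number of such trees is $O(n^{b+3}p^{b+2})=o(1)$, and Theorem 2 applies.

**Parts 2 and 3 for bounded $np$.** By passing to subsequences, we may assume that $np$ is bounded or tends to infinity. Call a step of the greedy run *bad* if it has an augmenting path but no direct one. If a bad step exists, every admissible mechanism selects a path that is not direct, and is manipulable by Theorem 1.

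Let $np$ be bounded. Count the components that consist of two agents and $b+1$ tasks, where the earlier agent is adjacent to all these tasks and the later agent only to the best one. The last task of such a component gives a bad step.

The expected number of these components is $\Theta(n^{b+3}p^{b+2})$, which tends to infinity. Two distinct overlapping candidates cannot both occur. For two disjoint candidates, the joint probability is the product of the probabilities times $(1-p)^{-O(1)}=1+o(1)$. By Chebyshev's inequality, such a component exists whp.

**Part 2 for $np\to\infty$.** Whp, $a_1$ has more than $b$ neighbours, so it is skipped. Whp, its best task has index at most $n/\sqrt{np}=o(n)$. At that step, $n-o(n)$ other agents are unsaturated, and each is adjacent to the task independently with probability $p$. So the task is contested whp, and the input is not settled. Theorem 2 applies.

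**Part 3 for $np\to\infty$.** Choose $\omega\to\infty$ with $\omega=o(\ln(1/p))$ and $\omega=o(np)$. Let $Z$ be the set of the last $z=\lceil\omega/p\rceil$ agents, and put
$$m'=\min\{m,\,b(n-z)\},\qquad m''=m'-\lceil1/p\rceil.$$
Both $m'$ and $m''$ are $\Theta(n)$. We find a bad step in three stages.

First, let $U$ consist of $Z$ and all agents that are unsaturated after step $m''$. View the greedy run on the first $m''$ tasks as agents choosing in turn. An agent $a_i$ with $i\le m''/b$ finds at least $m''-b(i-1)$ tasks still available, independently of its own edges.

By (1), the expected number of these agents that stay unsaturated is $O(1/p)$. Hence, whp,
$$|U|\le n-\frac{m''}b+1+\frac\omega p .$$
Since $n-m'/b=\max\{s,z\}$, this gives $p|U|\le(1-\varepsilon+o(1))\ln(1/p)$ and $n-|U|=\Omega(n)$.

Given such a set $U$, each of the next $\lceil1/p\rceil$ tasks independently has a neighbour, but none in $U$, with probability at least $p^{1-\varepsilon+o(1)}$. So whp some $t_j$ with $j\le m'$ is left unassigned and has a neighbour outside $Z$.

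Second, at any step $k\le m'$, at least $(m'-k)/b$ agents outside $Z$ are unsaturated. The expected number of tasks among the first $m'$ that these agents do not take is therefore at most
$$\sum_{k\le m'}e^{-p(m'-k)/b}=O(1/p).$$
So whp at least $z/2$ agents of $Z$ hold nothing after step $m'$.

Third, expose all edges of the agents outside $Z$, and all edges between $Z$ and the tasks that those agents do not take. This determines the greedy run and the conclusions of the first two stages. Fix $t_j$ as above, a neighbour $c\notin Z$ of $t_j$, and a task $\tau$ that $c$ holds at step $j$.

The edges between $\tau$ and $Z$ are still unexposed. With probability at least $1-e^{-\omega/2}$, one of them leads to an agent $c'$ that holds nothing after step $m'$. Then $t_j,c,\tau,c'$ is an augmenting path, so step $j$ is bad.

**Part 4.** At step $j$, at least $s+(m-j)/b$ agents are unsaturated, and the edges of $t_j$ are independent of the earlier steps. By (1), the hypothesis of Lemma 2 fails with probability at most
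$$\sum_{j=1}^m\delta^{-b}e^{-(1-\delta)p(s+(m-j)/b)}=O\big(p^{-1}e^{-(1-\delta)sp}\big).$$
Fix $\delta$ with $(1-\delta)(1+\varepsilon)>1$. The bound then tends to $0$ in both cases.

**Part 5.** Let $B_i$ be the set of the $b$ best tasks adjacent to $a_i$. By (1), for a large constant $C$, whp every $B_i$ exists and lies among the first $C\ln n$ tasks.

Given the edges of $a_i$, choose $b$ disjoint groups of $n-1$ tasks outside $B_i$. This is possible because $m\ge bn$. By Hall's theorem, a given group has no perfect matching to the other agents with probability at most
$$\sum_{k=1}^{n-1}\binom{n-1}k\binom{n-1}{n-k}(1-p)^{k(n-k)}=e^{-\Omega(n)}.$$
So whp, for every $i$, all agents can be saturated simultaneously when $a_i$ reports $B_i$.

Every MVbM has maximum cardinality, since an augmentation would add a task of positive value. Hence any optimal mechanism gives $B_i$ to $a_i$ under this report. This set is the unique best bundle of $a_i$. On the truthful input, at most $C\ln n$ agents receive their sets $B_i$, so all other agents can gain. ∎

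Taking $m=\alpha bn$ with a fixed $\alpha\in(0,1)$ gives the last column of Table 1. In this case $s=(1-\alpha)n$, and Parts 3 and 4 meet at $p=\ln n/((1-\alpha)n)$.

Parts 2 and 4 agree with the experiments of [1], in which additional agents protect $\mathbb M_{BFS}$ but not $\mathbb M_{DFS}$. Those experiments also found that manipulability falls when the tasks outnumber the total capacity, using reports that hide the tasks below a few fixed values. Part 5 shows that, in large dense graphs, this decline does not extend to unrestricted reports.

## 6 Conclusion and Future Work

In this paper, we studied on which inputs with distinct values the augmenting-path mechanisms are truthful. Although $\mathbb M_{DFS}$ and $\mathbb M_{BFS}$ have the same Price of Anarchy and Price of Stability [1], they differ sharply input by input. The first is manipulable whenever any admissible mechanism is, and this can be detected in linear time after sorting. The second is truthful on more inputs, but recognizing them is coNP-complete. In our random model, it also attains the best threshold of any admissible mechanism.

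Several questions remain open. Theorems 1 and 2 fail when values are tied, and we do not know a characterization for that case. We also do not know the complexity of computing the best report of a prescribed agent under $\mathbb M_{DFS}$. Finally, the limiting probability that $\mathbb M_{BFS}$ is truthful inside its critical window remains to be determined.

## References

[1] G. Auricchio, Q. Ma, J. Zhang. Edge manipulations for the maximum vertex-weighted bipartite $b$-matching. arXiv:2310.11908, 2023. Journal version, with J. Liu: *ACM Transactions on Intelligent Systems and Technology*, 2025, doi:10.1145/3702650.

[2] S. Dughmi, A. Ghosh. Truthful assignment without money. *ACM Conference on Electronic Commerce*, 2010.

[3] G. Auricchio, J. Zhang. On the manipulability of maximum vertex-weighted bipartite $b$-matching mechanisms. *ECAI*, 2023. arXiv:2307.12305.

[4] P. A. Pathak, T. Sönmez. School admissions reform in Chicago and England: comparing mechanisms by their vulnerability to manipulation. *American Economic Review* 103(1), 2013.

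[5] J. J. Bartholdi III, C. A. Tovey, M. A. Trick. The computational difficulty of manipulating an election. *Social Choice and Welfare* 6, 1989.

[6] H. Aziz, S. Bouveret, J. Lang, S. Mackenzie. Complexity of manipulating sequential allocation. *AAAI*, 2017.

[7] N. Immorlica, M. Mahdian. Marriage, honesty, and stability. *SODA*, 2005.

[8] I. Ashlagi, Y. Kanoria, J. D. Leshno. Unbalanced random matching markets: the stark effect of competition. *Journal of Political Economy* 125(1), 2017.

[9] T. H. Spencer, E. W. Mayr. Node weighted matching. *ICALP*, 1984.

[10] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
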